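# Polynomial Time and Fixed-Parameter Algorithms for Edge-Connectivity Augmentation of Graphs of Small Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a spanning subgraph of a $k$-edge-connected graph $G$ with $m$ edges and nonnegative weights. Finding a minimum weight set of edges of $G$ whose addition makes $H$ $k$-edge-connected is NP-hard. We study this problem in terms of the *deficiency* $f$ of $H$, the least number of arbitrary new edges, not necessarily in $G$, that would make $H$ $k$-edge-connected. A $k$-edge-connected network that has lost $f$ edges has deficiency at most $f$, although repairing it may require $\Omega(m)$ edges of $G$.

With $k$ part of the input, we solve the problem deterministically in $m^{O(f\log 2f)}$ time for real weights, and by a randomized algorithm in $2^{O(f^3\log 2f)}(mW)^{O(1)}$ time for integer weights at most $W$. The second algorithm also gives a randomized fixed-parameter approximation scheme for real weights. Finally, we show that computing the cheapest repair for every single edge failure in a 2-edge-connected network is impossible in truly subcubic time, unless all-pairs shortest paths can be computed in truly subcubic time.

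## 1. Introduction

Suppose that a communication network was built to be $k$-edge-connected, and that a few of its connections have failed. The operator wants to keep what still works, and to recover the lost reliability by activating a cheapest set of spare links. The damage is small, but the repair need not be: one lost connection may have to be replaced by a long sequence of short links. We ask whether small damage is enough to make the optimal repair easy to find.

In the *edge-connectivity augmentation problem* we are given a weighted graph $G$ with $n$ vertices and $m$ edges, a spanning subgraph $H$, and an integer $k$. We seek a minimum weight set $\mathrm{Aug}_k(H,G)$ of edges of $G$ whose addition makes $H$ $k$-edge-connected. The problem is NP-hard already for $k=2$ [5], and it is 2-approximable [11]. It is polynomial if arbitrary new edges are available at unit cost, as shown by Eswaran and Tarjan [5] for $k=2$ and by Watanabe and Nakamura [19] for all $k$ (see also [6]). We call the optimum $f$ of this unrestricted version the *deficiency* of $H$.

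Galluccio and Proietti [7] looked for polynomial cases by restricting $H$ and leaving $G$ arbitrary. For $k=2$ they solved the case of a depth first search tree. They deduced that a 2-edge-connected network can be repaired optimally after one edge failure in $O(m\,\alpha(m,n))$ time, where $\alpha$ is the inverse Ackermann function. For general $k$, one failure leads to a minimum cost flow problem. To the best of our knowledge, no polynomial algorithm was known for general $k$ and two failures.

Later work on exact algorithms has mostly bounded the number $p$ of added links, starting with Nagamochi [16]. Marx and Végh [14] proved fixed-parameter tractability in $p$, with weights, when $H$ is $(k-1)$-edge-connected or $k=2$. Single-exponential algorithms for these two cases are due to Basavaraju et al. [2] and to Koana and Kumabe [12], respectively. The algorithm of [2] solves a Steiner tree problem whose terminals are the leaves of the cactus of minimum cuts, so it is in fact fixed-parameter in $f$; however, it raises the connectivity only by one. For arbitrary $H$ and $k$, Korhonen and Thorup [13] recently solved the unweighted problem in $2^{O(p\log p)}m^{O(1)}$ time.

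In this paper we show that it suffices to bound the deficiency. For arbitrary $H$ and $k$, and nonnegative weights, we compute:

- an optimal augmentation for real weights, deterministically, in $m^{2f\log_2(2f)+O(1)}$ time (Theorem 3.2);
- an optimal augmentation for integer weights at most $W$, by a randomized algorithm, in $2^{O(f^3\log 2f)}(mW)^{O(1)}$ time (Theorem 5.4, our main result);
- a $(1+\varepsilon)$-approximate augmentation for real weights, by a randomized algorithm, in $2^{O(f^3\log 2f)}(m/\varepsilon)^{O(1)}$ time (Corollary 5.5).

Always $f\le p$, and the gap is unbounded. For example, let $k=2$, let $H$ be a path, and let the links join vertices at distance two. Then $f=1$, while $p\ge (n-1)/2$. Thus we obtain fixed-parameter tractability for a much smaller parameter than in [13], and with polynomially bounded weights. The price is randomization and a faster growing function of the parameter.

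The main result rests on two ideas. First, the vertices can be arranged in $O(f^2)$ sequences so that every cut with fewer than $k$ edges splits at most one of them, at one place. Second, once we guess the order in which the few links between different sequences are attached, submodularity allows us to forget this order and keep only a sign for each end. What remains is a matching problem.

We also address the question to which Galluccio and Proietti gave highest priority: can the repairs for all single failures be computed faster than one at a time? For dense weighted graphs, we show that a polynomial speedup would give a truly subcubic algorithm for all-pairs shortest paths (Theorem 6.2).

Section 2 fixes the notation, and Section 3 treats real weights. Section 4 describes the structure of the small cuts, and Section 5 derives the fixed-parameter algorithm. Section 6 deals with network failures, and Section 7 lists open problems.

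## 2. Basic definitions

Graphs are undirected and may have parallel edges. Throughout, $G=(V,E)$ is $k$-edge-connected and $H$ is a spanning subgraph of $G$. The edges of $L=E\setminus E(H)$ are called *links*, and they have weights $w\ge 0$. An *augmentation* is a set $J\subseteq L$ such that $H+J$ is $k$-edge-connected. It is *minimal* if no proper subset is an augmentation. Some minimum weight augmentation is minimal.

A *cut* is a nonempty proper subset $S$ of $V$. An edge *crosses* $S$ if exactly one of its ends is in $S$. We write $d(S)$ for the number of edges of $H$ crossing $S$, and $d_J(S)$ for the number of edges of a set $J$ crossing $S$. For disjoint $X,Y\subseteq V$, let $e(X,Y)$ be the number of edges of $H$ between $X$ and $Y$. We use the standard inequalities
$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X). \tag{1}$$
A set function satisfying the first of them is *submodular*. A cut $S$ is *deficient* if $d(S)<k$. It *splits* a set $X$ if both $X\cap S$ and $X\setminus S$ are nonempty.

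The *deficiency* $f$ is the minimum size of a multiset $F$ of new edges on $V$ such that $H+F$ is $k$-edge-connected. Such an $F$ can be found in polynomial time [6, 19]. We fix one, assume $f\ge1$, and call the ends of its edges *terminals*. Every cut satisfies $d(S)\ge k-d_F(S)$. In particular,
$$d(S)\ge k-f\ \text{ for every cut } S,\qquad d(S)\ge k\ \text{ if the cut } S \text{ contains no terminal.} \tag{2}$$

We use three classical results.

**(A) Rooted connectivity** (Edmonds; see [11, 17]). In a digraph with nonnegative real arc costs and a root $r$, a minimum cost arc set having at least $k$ arcs leaving every nonempty subset of $V\setminus\{r\}$ can be found in strongly polynomial time.

**(B) Cut trees** [8]. One can find in polynomial time a tree $T$ on $V$ such that, for every edge $xy$ of $T$, the components of $T-xy$ are the two sides of a minimum cut of $H$ separating $x$ from $y$.

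**(C) Exact matching** [15]. Given a graph with nonnegative integer edge weights and a target, all in unary, a randomized polynomial algorithm finds a perfect matching of exactly the target weight with probability at least $2/3$, if there is one. Otherwise it returns nothing.

## 3. Augmenting graphs with real weights

Fix a root $r\in V$, and replace every link by two opposite arcs. For a set $A$ of these arcs, let $\delta_A(S)$ be the number of its arcs leaving $S$. We call $A$ *feasible* if
$$d(S)+\delta_A(S)\ge k\quad\text{for all nonempty } S\subseteq V\setminus\{r\}.$$
The links underlying a feasible set form an augmentation, because at most one arc of a link leaves a given set. Conversely, the arcs of the links of an augmentation form a feasible set.

Khuller and Vishkin [11] obtain their 2-approximation by computing a cheapest feasible set. The factor 2 comes from links that are paid for in both directions. We show that there are few such links.

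**Lemma 3.1.** *An inclusionwise minimal feasible set $A$ contains both arcs of at most $2f\log_2(2f)$ links.*

*Proof.* Call a nonempty set $S\subseteq V\setminus\{r\}$ *tight* if $d(S)+\delta_A(S)=k$. By minimality, every arc of $A$ leaves a tight set.

The function $\rho=d+\delta_A$ is the out-degree function of a digraph. Hence $\rho(S)+\rho(S')-\rho(S\cap S')-\rho(S\cup S')$ counts the arcs of this digraph between $S\setminus S'$ and $S'\setminus S$. So if two tight sets $S,S'$ intersect, then $S\cap S'$ and $S\cup S'$ are tight, and no arc of $A$ joins $S\setminus S'$ and $S'\setminus S$. It follows that every arc of $A$ leaving $S$ or $S'$ leaves $S\cap S'$ or $S\cup S'$.

Among the lists of $|A|$ tight sets such that every arc of $A$ leaves a listed set, choose one maximizing $\sum |S|^2$. Any two of its sets are disjoint or nested, since otherwise we could replace them by their intersection and union. Its distinct sets, together with $V$, therefore form a rooted tree under inclusion.

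Let $\theta(S)$ count the ends of edges of $F$ in $S$, with multiplicity. For tight $S$ we have $\delta_A(S)=k-d(S)\le d_F(S)\le\theta(S)$. At every internal node of the tree choose one child with largest $\theta$, and call the other children *light*. The value of $\theta$ at least doubles from a light set to its parent. Hence each of the $2f$ ends lies in at most $\log_2(2f)$ light sets, and
$$\sum_{S\text{ light}}\delta_A(S)\le \sum_{S\text{ light}}\theta(S)\le 2f\log_2(2f).$$

Suppose that both arcs of a link $uv$ are in $A$. Some listed set contains $u$ but not $v$, and another contains $v$ but not $u$. So $u$ and $v$ lie in different children of the smallest node containing both. One of these children is light, and an arc of $uv$ leaves it. Thus the sum above counts every such link. ∎

**Theorem 3.2.** *For nonnegative real weights, $\mathrm{Aug}_k(H,G)$ can be computed deterministically in $m^{2f\log_2(2f)+O(1)}$ time.*

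*Proof.* Consider every set $X$ of at most $2f\log_2(2f)$ links. Give cost zero to both arcs of each edge of $H+X$, and cost $w(g)$ to each arc of any other link $g$. Find a cheapest feasible set by (A), and take its underlying links. Return the lightest augmentation obtained.

Let $J^*$ be optimal, and let $A$ be a minimal feasible subset of its arcs. By Lemma 3.1, the set $X$ of links with both arcs in $A$ is among those considered. For this $X$, the cost of $A$ is at most $w(J^*)-w(X)$. Hence the augmentation found for $X$ has weight at most $w(J^*)$. ∎

## 4. Arranging the deficient cuts along lines

Call two vertices equivalent if no deficient cut separates them. As in [14], we contract every equivalence class and delete loops. This preserves the deficient cuts, their values, and the links crossing them. It also preserves (2), with at most $2f$ terminals. We may therefore assume that $H$ is *reduced*, meaning that any two vertices are separated by a deficient cut.

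A *line* will be a linearly ordered set of vertices. A prefix of a line is *proper* if it is neither empty nor the whole line. This section proves the following.

**Theorem 4.1.** *If $H$ is reduced, then $V$ can be partitioned in polynomial time into $N\le 36f^2$ lines with the following properties.*

*(a) Every deficient cut splits at most one line, and it meets that line in a prefix or a suffix.*

*(b) For every line $\Lambda$ with at least two vertices, there are an integer function $\nu$ on its proper prefixes and a submodular integer function $h$ on the subsets of $V\setminus\Lambda$, both computable in polynomial time, such that*
$$d(P\cup R)\le \nu(P)+h(R) \tag{3}$$
*for every proper prefix $P$ and every $R\subseteq V\setminus\Lambda$. Equality holds whenever $P\cup R$ is deficient.*

### 4.1. Building the lines

Let $T$ be a cut tree of $H$, as in (B). Since $H$ is reduced, both sides of every edge of $T$ are deficient. By (2), every leaf of $T$ is then a terminal.

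Call a vertex *principal* if it is a terminal or has degree at least three in $T$. There are fewer than $4f$ principal vertices. They divide $T$ into fewer than $4f$ paths, called *branches*, whose ends are principal and whose inner vertices are not.

Consider a branch $v_0,v_1,\dots,v_{q+1}$. For $0\le t\le q$, let $Y_t$ be the side of the tree edge $v_tv_{t+1}$ containing $v_t$. Thus $Y_t=Y_0\cup\{v_1,\dots,v_t\}$. Put
$$B=V\setminus Y_q,\qquad \beta(t)=e(Y_t,B).$$
The function $\beta$ is nondecreasing, and $\beta(j)>\beta(j-1)$ exactly when $v_j$ has a neighbour in $B$. Neighbours are always taken in $H$.

We *mark* an inner vertex $v_j$ if it has a neighbour in $B$ and $2\beta(j)>k-2f$. We then apply the same rule to the reversed branch, for which $Y_0$ plays the role of $B$.

**Lemma 4.2.** *At most $2f$ vertices of a branch are marked.*

*Proof.* Let $q\ge1$. The sets $Y_{q-1}$, $\{v_q\}$ and $B$ partition $V$, so
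$$2\beta(q-1)=d(Y_{q-1})+d(B)-d(\{v_q\})\le 2(k-1)-k=k-2.$$
The vertices $v_j$ with $j<q$ marked by the first rule therefore have distinct integer values $\beta(j)$ in the interval $(k/2-f,\;k/2-1]$. There are at most $f-1$ of them. Allowing for $v_q$, the first rule marks at most $f$ vertices, and so does the second. ∎

A *segment* is a maximal run of consecutive unmarked inner vertices of a branch. In each segment with at least two vertices, choose consecutive vertices $v_s,v_{s+1}$ minimizing $d(Y_s)$, and break the segment between them. The resulting pieces, ordered along the branch, are lines. Every remaining vertex of $V$ is a line by itself.

A branch has at most $2f+1$ segments. Hence the number of lines is at most
$$4f+4f\bigl(2f+2(2f+1)\bigr)\le 36f^2 .$$

### 4.2. Correctness of the construction

We start with the usual uncrossing property of cut trees. Let $xy$ be an edge of $T$, and let $Y$ be its side containing $y$. For every $S\subseteq V$,
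$$d(S\cup Y)\le d(S)\ \text{ if } y\in S,\qquad d(S\setminus Y)\le d(S)\ \text{ if } y\notin S. \tag{4}$$
Indeed, if $y\in S$, then $S\cap Y$ separates $y$ from $x$. So $d(S\cap Y)\ge d(Y)$, and (1) gives the first inequality. The second is the first applied to $V\setminus S$.

**Lemma 4.3.** *A deficient cut meets every branch in a prefix or a suffix, possibly empty or complete.*

*Proof.* Otherwise, after complementing if necessary, there are a deficient cut $S$ and indices $a<b<c$ with $v_b\in S$ and $v_a,v_c\notin S$. Remove from $S$ first $Y_a$ and then $V\setminus Y_{c-1}$. By (4), neither step increases $d$. What remains is a deficient subset of $\{v_{a+1},\dots,v_{c-1}\}$ containing $v_b$. It has no terminal, contrary to (2). ∎

The next lemma says that, near a segment that it splits, a deficient cut looks like a cut of the tree.

**Lemma 4.4.** *Let $v_t,v_{t+1}$ belong to a segment $Q$, and let $S$ be a deficient cut with $v_t\in S$ and $v_{t+1}\notin S$. Then $S$ and $Y_t$ agree on $Q$ and on all neighbours of vertices of $Q$.*

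*Proof.* By Lemma 4.3, the two sets agree on the whole branch. So they can disagree only on $S\cap B$ and on $Y_0\setminus S$. Reversing the branch and complementing $S$ exchanges these two cases. It therefore suffices to show that no vertex of $X=S\cap B$ has a neighbour in $Q$.

Suppose that $v_j\in Q$ has a neighbour in $X$. We have $S\cup Y_t=Y_t\cup X$. By (4) and (2),
$$k>d(S)\ge d(Y_t\cup X)=d(Y_t)+d(X)-2e(Y_t,X)\ge 2(k-f)-2\beta(t).$$
Thus $2\beta(t)>k-2f$. On the other hand, $v_j$ is unmarked and has a neighbour in $B$, so $2\beta(j)\le k-2f$.

Let $i$ be the least index with $2\beta(i)>k-2f$. Then $j<i\le t$ and $\beta(i)>\beta(i-1)$, so $v_i$ is marked. But $v_i\in Q$, since $v_j,v_t\in Q$. This is a contradiction. ∎

*Proof of Theorem 4.1.* (a) Suppose that a deficient cut $S$ splits a line between $v_t$ and $v_{t+1}$. Let $Q$ be the segment containing this line, and let $v_s,v_{s+1}$ be the pair at which $Q$ was broken. Then $s\ne t$. The set $D=Y_s\triangle Y_t$ is a nonempty subset of $Q$, and it is not split by $S$.

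By Lemma 4.4, on $Q$ and its neighbours, $S$ agrees with $Y_t$ or with its complement. Hence $S\triangle D$ agrees there with $Y_s$ or with its complement. Moving $D$ across a cut affects only edges with an end in $Q$. Therefore
$$d(S\triangle D)-d(S)=d(Y_s)-d(Y_t)\le 0,$$
and $S\triangle D$, which still splits $Q$, is a deficient cut.

Now suppose that $S$ splits a second line. By Lemma 4.3, it lies on another branch. Let $D'$ be the corresponding set, which is disjoint from $D$. The argument above, applied at the second line to $S$ and to $S\triangle D$, shows that $S\triangle D'$ and $S\triangle D\triangle D'$ are deficient too.

With $R=S\setminus(D\cup D')$, these four deficient cuts are $R$, $R\cup D$, $R\cup D'$ and $R\cup D\cup D'$. By (1),
$$d(D)+d(D')\le d(R\cup D)+d(R\cup D')<2k.$$
This contradicts (2), since $D$ and $D'$ contain no terminal. Together with Lemma 4.3, this proves (a).

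(b) Let $P$ be the proper prefix of $\Lambda$ ending at $v_t$. Then $Y_t=P\cup Y$, where $Y=Y_t\setminus\Lambda$ does not depend on $P$. Let $\nu(P)$ count the edges of $H$ that cross $Y_t$ and have at least one end in $\Lambda$. Put
$$h(R)=e\bigl(R,\;V\setminus(\Lambda\cup R)\bigr)+e(\Lambda,\;R\triangle Y).$$
The first term is the cut function of $H-\Lambda$. The second is a constant plus an additive function of $R$. So $h$ is submodular.

Compare the contributions of an edge to the two sides of (3). An edge with no end in $\Lambda$ contributes equally to $d(P\cup R)$ and to the first term of $h(R)$. An edge between $\Lambda$ and $R\triangle Y$ contributes at most one on the left and at least one on the right. Every other edge contributes equally to $d(P\cup R)$ and to $\nu(P)$. This proves (3). If $P\cup R$ is deficient, Lemma 4.4 excludes edges between $\Lambda$ and $R\triangle Y$, so equality holds. ∎

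## 5. Augmenting in fixed-parameter time

Fix the $N$ lines of Theorem 4.1. A link is *inner* if both of its ends lie on the same line, and is a *cross link* otherwise. We first show that a minimal augmentation has few cross links. We then guess which lines they join, and find all the links through a matching problem.

### 5.1. Bounding the number of cross links

**Lemma 5.1.** *A minimal augmentation $J$ has at most $5fN$ cross links.*

*Proof.* By minimality, every $g\in J$ crosses a cut $S_g$ with $d(S_g)+d_J(S_g)=k$. This cut is deficient, and $d_J(S_g)\le f$ by (2).

For a set $\mathcal K$ of lines, let $\mu(\mathcal K)$ count the cross links of $J$ with both ends on lines of $\mathcal K$. We prove by induction on $|\mathcal K|\ge2$ that
$$\mu(\mathcal K)\le 5f(|\mathcal K|-1)-f .$$
This is immediate if $\mu(\mathcal K)\le 2f|\mathcal K|$. Otherwise, sort the ends of the counted links along each line, breaking ties arbitrarily. Some counted link $g$ has neither end among the first $f$ or the last $f$ on its line.

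By Theorem 4.1(a), we can choose $\Lambda\in\mathcal K$ so that $S_g$ splits no other line of $\mathcal K$. Suppose that all these other lines lie on one side, say outside $S_g$. Then $g$ has an end in $S_g\cap\Lambda$, which is a prefix or a suffix of $\Lambda$. So $S_g\cap\Lambda$ contains the ends of at least $f+1$ counted links, and all of them cross $S_g$. This is impossible.

Hence the other lines form two nonempty sets $\mathcal K_1,\mathcal K_2$, on opposite sides of $S_g$. At most $f$ links of $J$ join them. By induction,
$$\mu(\mathcal K)\le\mu(\mathcal K_1\cup\{\Lambda\})+\mu(\mathcal K_2\cup\{\Lambda\})+f\le 5f(|\mathcal K_1|+|\mathcal K_2|)-f,$$
which is the required bound. ∎

### 5.2. Replacing the cut conditions by linear constraints

A *pattern* consists of:

- an integer $c$ with $0\le c\le\min\{5fN,m\}$;
- for each index $i=1,\dots,c$, two *ports*, assigned to two different lines;
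- for each line, a linear order of the ports assigned to it.

There are at most $\sum_{c\le 5fN} N^{2c}(2c)!=2^{O(f^3\log 2f)}$ patterns.

A set $J\subseteq L$, with its cross links numbered $g_1,\dots,g_c$, *realizes* the pattern if each $g_i$ joins the two lines of the ports of index $i$. Each of these ports is then *located* at the end of $g_i$ on its line. We do not require the locations to respect the order of the ports.

For a union $R$ of lines, let $\Pi(R)$ be the set of ports on those lines. For a set $X$ of ports, let $\gamma(X)$ count the indices having exactly one port in $X$. This is the cut function of a matching, so it is submodular. The pattern is *admissible* if
$$d(R)+\gamma(\Pi(R))\ge k$$
for every cut $R$ that is a union of lines.

Let $\Lambda$ be a line with at least two vertices, with its functions $\nu$ and $h$. For $X\subseteq\Pi(\Lambda)$ define
$$\varphi(X)=\min_R\ \bigl\{h(R)+\gamma(X\cup\Pi(R))\bigr\},$$
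where $R$ ranges over all unions of lines other than $\Lambda$, including the empty union. The function $\varphi$ is submodular: if $R,R'$ attain the minima for $X,X'$, use $R\cap R'$ for $X\cap X'$ and $R\cup R'$ for $X\cup X'$. Moreover, adding one port changes $\varphi$ by at most one.

Let $\pi_1,\pi_2,\dots$ be the ports of $\Lambda$ in the order given by the pattern. Define their *signs* by
$$\sigma(\pi_j)=\varphi(\{\pi_1,\dots,\pi_j\})-\varphi(\{\pi_1,\dots,\pi_{j-1}\})\in\{-1,0,1\},$$
and let $\sigma(X)$ be the sum of the signs in $X$. This is Edmonds' greedy vector [3], and it satisfies
$$\varphi(X)\ge\varphi(\emptyset)+\sigma(X), \tag{5}$$
with equality when $X$ is an initial part of the order. To see this, insert the ports of $X$ in order. By submodularity, each insertion changes $\varphi$ by at least the sign of the inserted port. Ports on one-vertex lines receive sign $0$.

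Suppose that $J$ realizes the pattern, and let $P$ be a proper prefix of $\Lambda$. Let $X_J(P)$ be the set of ports located in $P$, and let $I_J(P)$ count the inner links of $J$ crossing $P$. We impose the constraints
$$I_J(P)+\sigma(X_J(P))\ \ge\ b(P),\qquad\text{where } b(P)=k-\nu(P)-\varphi(\emptyset), \tag{6}$$
for all proper prefixes $P$ of all lines.

**Lemma 5.2.** *A set that realizes an admissible pattern and satisfies (6) is an augmentation. Conversely, every minimal augmentation realizes some admissible pattern for which it satisfies (6).*

*Proof.* Let $J$ realize a pattern. If $R$ is a union of lines, then $d_J(R)=\gamma(\Pi(R))$. If, in addition, $P$ is a proper prefix of a line not in $R$, then
$$d_J(P\cup R)=I_J(P)+\gamma(X_J(P)\cup\Pi(R)). \tag{7}$$

Assume that the pattern is admissible and that (6) holds. Let $S$ be a deficient cut. If $S$ is a union of lines, admissibility gives $d(S)+d_J(S)\ge k$. Otherwise, by Theorem 4.1(a), we may complement $S$ so that $S=P\cup R$ as in (7). Equality holds in (3), so (7), (5) and (6) give
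$$d(S)+d_J(S)\ge \nu(P)+I_J(P)+\varphi(X_J(P))\ge \nu(P)+I_J(P)+\varphi(\emptyset)+\sigma(X_J(P))\ge k.$$
Thus $J$ is an augmentation.

Conversely, let $J$ be a minimal augmentation. Take one port for each end of each of its cross links, and order the ports on each line by their locations, breaking ties arbitrarily. This is a pattern by Lemma 5.1, and it is admissible because $J$ is an augmentation.

For a proper prefix $P$, let $R$ attain the minimum defining $\varphi(X_J(P))$. By (3) and (7),
$$k\le d(P\cup R)+d_J(P\cup R)\le\nu(P)+I_J(P)+\varphi(X_J(P)).$$
The set $X_J(P)$ is an initial part of the order, so equality holds in (5). This yields (6). ∎

### 5.3. Reducing to exact matching

Assume now that the weights are integers between $0$ and $W$, where $W\ge1$. Fix an admissible pattern and pairwise disjoint sets $L_1,\dots,L_c$ of cross links, where the links of $L_i$ join the two lines of index $i$.

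Call a set $J$ *good* if it consists of inner links and exactly one link $g_i$ from each $L_i$, and it satisfies (6). By Lemma 5.2, good sets are augmentations.

We turn (6) into an integer program of the kind studied by Edmonds and Johnson [4], and encode the choice of one link from each $L_i$ in the weights. Matching with a few side constraints was used earlier for the rural postman problem [9].

**Lemma 5.3.** *One can construct in polynomial time an integer $Z$ and a graph with nonnegative integer edge weights, all at most $2^c(mW)^{O(1)}$, with the following property. For $0\le z\le mW$, the graph has a perfect matching of weight $Z+z$ if and only if there is a good set of weight $z$. Such a matching yields such a set in polynomial time.*

*Proof.* We proceed in three steps.

*Step 1: equations.* Take a 0/1 variable $x_g$ for each inner link and each link of $L_1\cup\dots\cup L_c$. An end of a link in $L_i$ inherits the sign of the port of index $i$ on its line.

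Consider a line $\Lambda=(u_1,\dots,u_\ell)$, and put $P_t=\{u_1,\dots,u_t\}$. For $1\le t<\ell$, introduce $2m$ further 0/1 variables $y_{t,1},\dots,y_{t,2m}$. For $1\le t\le\ell$ let
$$\Phi_t=\sum_{\substack{g\text{ inner,}\\ g\text{ crosses }P_t}}x_g\;+\sum_{\substack{g\text{ cross link with}\\ \text{an end in }P_t}}\sigma_g\,x_g\;-\;\sum_j y_{t,j},$$
where $\sigma_g$ is the sign of the end of $g$ on $\Lambda$, and the last sum is empty for $t=\ell$. Put $b_t=\max\{b(P_t),-m\}$ for $1\le t<\ell$, put $b_\ell=\sigma(\Pi(\Lambda))$, and put $\Phi_0=b_0=0$.

Suppose that $x$ selects exactly one link from each $L_i$. Then $\Phi_\ell=b_\ell$ holds automatically, and the left side of (6) lies between $-m$ and $m$. So (6) holds on $\Lambda$ exactly when the $y$ variables can be chosen to make $\Phi_t=b_t$ for all $t$. Equivalently,
$$\Phi_t-\Phi_{t-1}=b_t-b_{t-1}\qquad(1\le t\le\ell). \tag{8}$$

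Write (8) for every line. Each inner link and each $y$ variable occurs in exactly two equations, with coefficients $+1$ and $-1$. A cross link occurs once, with coefficient $\pm1$, for each of its ends with nonzero sign. For every port of sign zero, say of index $i$, add a separate equation $\sum_{g\in L_i}x_g=1$.

Now every variable occurs in exactly two equations, with coefficients $\pm1$. The good sets are precisely the sets selected by those solutions that take one link from each $L_i$.

*Step 2: the graph.* Call an occurrence of a variable *true* if its coefficient is $+1$ and the variable is $1$, or its coefficient is $-1$ and the variable is $0$. An equation with right side $b$ and $a$ negative coefficients says that exactly $a+b$ of its occurrences are true. If $a+b$ is negative or exceeds the number of occurrences, there is no solution, and we output a graph with no perfect matching.

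Otherwise, create a vertex for every occurrence. For each equation, create $a+b$ further vertices, each adjacent to all occurrences in that equation. An occurrence is read as true when it is matched to one of these vertices.

Join the two occurrences of each variable by a path with new inner vertices. The path has one, two or three edges, according as zero, one or two of the coefficients are positive. In a perfect matching, a path with one or three edges forces the two occurrences to have the same truth value, and a path with two edges forces opposite values. So each path has two states, corresponding to the two values of its variable. Consequently, every perfect matching gives a solution, and every solution arises from a perfect matching.

On each path there is an edge that is used exactly when the variable is $1$. In the three cases, it is the only edge, the edge at the negative occurrence, and the middle edge. Call it the *edge of the variable*.

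*Step 3: the weights.* Put $\tau(g)=1+(m+1)2^{i-1}$ for $g\in L_i$, and $\tau(g)=0$ for inner links. Give the edge of $x_g$ weight $w(g)+(mW+1)\tau(g)$, and give all other edges weight zero. Let
$$Z=(mW+1)\bigl(c+(m+1)(2^c-1)\bigr).$$

A matching selecting $J$ has weight $w(J)+(mW+1)\tau(J)$. Recall that $w(J)\le mW$, and that $|J|$ and $c$ are at most $m$. So this weight equals $Z+z$ exactly when $w(J)=z$, the set $J$ has $c$ cross links, and their numbers $2^{i-1}$ add up to $2^c-1$. A sum of $c$ powers of two has $c$ ones in binary only if the powers are distinct. The last two conditions therefore say that $J$ has exactly one link from each $L_i$. ∎

### 5.4. Analysis of the algorithm

**Theorem 5.4.** *Let $H$ be a spanning subgraph of deficiency $f$ of a $k$-edge-connected graph $G$ with $m$ edges and integer weights between $0$ and $W$. A randomized algorithm running in $2^{O(f^3\log 2f)}(mW)^{O(1)}$ time returns an augmentation, which has minimum weight with probability at least $2/3$.*

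*Proof.* Reduce $H$, construct the lines, and enumerate all patterns. For each pattern, admissibility, the signs and the numbers $b(P)$ can be computed in $2^Nm^{O(1)}$ time by trying all unions of lines.

The disjoint sets $L_i$ are obtained by colour-coding [1]. One can construct deterministically, in $2^{O(c)}m^{O(1)}$ time, a family of maps from the cross links to $\{1,\dots,c\}$ such that every set of $c$ cross links is mapped bijectively by some member. Compose each member with all $c!$ permutations. For each resulting map, let $L_i$ consist of the links of colour $i$ that join the two lines of index $i$. If $c=0$, no colouring is needed.

For each admissible pattern and each map, apply Lemma 5.3, and call (C) with target $Z+z$ for $z=0,\dots,mW$. Return the lightest set found, or $L$ if none is found. The output is always an augmentation, by Lemma 5.2. Since $N=O(f^2)$ and $c=O(f^3)$, the running time is as stated.

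Let $J^*$ be an optimal augmentation that is minimal. By Lemma 5.2, it realizes an admissible pattern and satisfies (6), with cross links $g_1,\dots,g_c$. One of the maps gives colour $i$ to $g_i$ for every $i$, and then $J^*$ is good. The corresponding call with $z=w(J^*)$ succeeds with probability at least $2/3$. ∎

Randomness is used only in (C). A deterministic polynomial algorithm for exact matching in general graphs would therefore make Theorem 5.4 deterministic.

**Corollary 5.5.** *For nonnegative real weights and $0<\varepsilon\le1$, a randomized algorithm running in $2^{O(f^3\log 2f)}(m/\varepsilon)^{O(1)}$ time returns an augmentation, whose weight is at most $1+\varepsilon$ times the optimum with probability at least $2/3$.*

*Proof.* If the links of weight zero form an augmentation, return them. Otherwise, try each positive link weight $\omega$ for which the links of weight at most $\omega$ form an augmentation. Delete the heavier links, and apply Theorem 5.4 with weights $\lceil m\,w(g)/(\varepsilon\omega)\rceil$. Return the best result.

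When $\omega$ is the largest weight in an optimal solution, rounding causes a total error of at most $\varepsilon\omega$. This is at most $\varepsilon$ times the optimum. ∎

An exponential dependence on $f$ is to be expected. If $H$ has no edges and $k=2$, then $f=n$, and an augmentation with $n$ links is a Hamiltonian cycle. So a $2^{o(f)}m^{O(1)}$ algorithm, even for unit weights, would refute the randomized Exponential Time Hypothesis [10].

## 6. Restoring connectivity after failures

We return to the repair problem, and allow both edges and vertices to fail.

**Corollary 6.1.** *Let $k\ge2$, and let $H_0$ be a $k$-edge-connected spanning subgraph of $G$. Suppose that $s$ edges of $H_0$ fail, together with a possibly empty vertex set $U$ crossed by $\Delta$ edges of $H_0$. If what remains of $G$ is $k$-edge-connected, then Theorem 3.2, Theorem 5.4 and Corollary 5.5, each under its assumption on the weights, apply to what remains of $H_0$ with $f\le s+\lceil\Delta/2\rceil$.*

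*Proof.* If $U$ is empty, putting back the failed edges restores $k$-edge-connectivity. Otherwise, contract $U$ in $H_0$, and duplicate one edge at the new vertex if $\Delta$ is odd. By Lovász's splitting theorem (see [6]), the edges at this vertex can be replaced in pairs by at most $\lceil\Delta/2\rceil$ edges so that the graph on $V\setminus U$ is $k$-edge-connected. These edges, together with the failed edges not incident with $U$, give the bound on $f$. ∎

In particular, for real weights and every $k$, an optimal repair after any fixed number of edge failures can be found deterministically in polynomial time.

Now consider the *all-failures problem* of [7]. We are given a 2-edge-connected spanning subgraph $H$ of a 3-edge-connected graph $G$, and we want the weight of $\mathrm{Aug}_2(H-g,G-g)$ for every edge $g$ of $H$. Since $H$ has a 2-edge-connected spanning subgraph with fewer than $2n$ edges, fewer than $2n$ failures need any repair. Repeating the algorithm of [7] thus takes $O(nm\,\alpha(m,n))$ time. For $m=\Theta(n^2)$, this is essentially optimal under a standard hypothesis.

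**Theorem 6.2.** *Suppose that the all-failures problem with $m=O(n^2)$ and integer weights at most $W$ can be solved in $O(n^{3-\varepsilon}\,\mathrm{polylog}\,W)$ time for some $\varepsilon>0$. Then all-pairs shortest paths with integer weights at most $W$ can be computed in $O(n^{3-\varepsilon'}\,\mathrm{polylog}\,W)$ time for some $\varepsilon'>0$.*

*Proof.* By the subcubic equivalences of Vassilevska Williams and Williams [18], it suffices to find the minimum weight of a triangle in a complete tripartite graph within such a time bound. Let its parts be $\{a_i\}$, $\{b_j\}$ and $\{c_l\}$, each of size $s$, and let its edge weights $\omega$ be integers between $0$ and $M$.

Let $H$ be the cycle
$$u_1,v_1,\dots,u_s,v_s,\ b_1,\dots,b_s,\ c_1,\dots,c_s,\ u_1 .$$
Put $K=3M+1$ and $C=(2s+1)K$. For all $i,j,l$, add links with weights
$$\begin{aligned}
w(v_ib_j)&=C+jK+\omega(a_ib_j),\\
w(b_jc_l)&=(s-j+l)K+\omega(b_jc_l),\\
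w(c_lu_i)&=C+(s-l)K+\omega(c_la_i).
\end{aligned}$$
Also add a link of weight $3C$ between every two vertices, so that $G$ is 3-edge-connected.

When $u_iv_i$ fails, $H$ becomes a path from $v_i$ to $u_i$. A link *covers* the edges of this path between its ends, and an augmentation is a set of links covering all of them. The links $v_ib_j$, $b_jc_l$ and $c_lu_i$ form an augmentation. Its weight is $2C+2sK$ plus the weight of the triangle $a_ib_jc_l$, which is less than $3C$ in total.

Conversely, let $J$ be an augmentation of weight less than $3C$. It has a link at each end of the path, so it contains some $v_ib_j$ and some $c_lu_i$. All its other links must be of the form $b_{j'}c_{l'}$, and they cover the $s-j+l$ edges between $b_j$ and $c_l$.

Each of these other links covers the edge $b_sc_1$, and weighs at least $K$ times the number of edges it covers. Unless they consist of the single link $b_jc_l$, they cover at least $s-j+l+1$ edges, counted with multiplicity. In that case $w(J)\ge 2C+(2s+1)K=3C$, a contradiction.

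So the optimal repair for $u_iv_i$ weighs $2C+2sK$ plus the minimum weight of a triangle through $a_i$. Since $n=4s$, $m=O(s^2)$ and $W=O(sM)$, taking the minimum over $i$ proves the theorem. ∎

## 7. Conclusions

We have shown that, for every target connectivity, minimum weight edge-connectivity augmentation is polynomial when the deficiency is bounded. For polynomially bounded integer weights, it has a randomized algorithm that is fixed-parameter in the deficiency alone. Neither result limits the number of links in the solution.

Several questions remain open. We do not know an exact fixed-parameter algorithm for arbitrary real weights, or a deterministic one even for unit weights. There is also a gap between our factor $2^{O(f^3\log 2f)}$ and the conditional lower bound $2^{\Omega(f)}$. Theorem 6.2 does not rule out faster algorithms for the all-failures problem on sparse or unweighted graphs, or faster approximation algorithms. Finally, Section 4 relies on cut trees, so the corresponding problem for vertex-connectivity will need a different structural argument.
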